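\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=4cm, bottom=4cm, left=3cm, right=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}

\newtheorem{rem}{Remark}[section]
\newtheorem{thm}[rem]{Theorem}
\newtheorem{lem}[rem]{Lemma}
\newtheorem{cor}[rem]{Corollary}
\newtheorem{prop}[rem]{Proposition}
\newtheorem{assu}[rem]{Assumption}

\begin{document}

\title{Adam with Matched Noise Attains Global Minima:\\ Analysis Based on Uphill Paths with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that coordinate-wise minibatch Adam attains the global minimum of a smooth non-convex objective once a suitable Gaussian noise is added to its momentum.
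The covariance of the noise is read off from two consecutive second-moment estimates, and no Hessian, correction drift or Metropolis step is used.
Although we have no formula for an invariant measure, we prove that the limiting distribution agrees with the Gibbs distribution $e^{-\beta F}$ on the exponential scale.
We also prove that the time needed for global optimization is $e^{\beta(E_*+o(1))}$, where $E_*$ is Hajek's critical depth, and that this exponent is exact.
The errors are polynomial in $1/\beta$, with constants independent of $\beta$, and the critical points may be degenerate.
The same results hold for full-matrix and Shampoo preconditioners.
The main step is a fixed point argument which constructs optimal uphill paths for dynamics whose memory cannot be reversed in time.
\end{abstract}

\section{Introduction}

Guarantees of global optimality for gradient methods on a non-convex objective $F:\R^d\to\R$ usually come from injected noise.
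The basic example is stochastic gradient Langevin dynamics (SGLD),
\[
x_{k+1}=x_k-\eta g_k+\sqrt{2\eta/\beta}\,\epsilon_k ,
\]
with stochastic gradient $g_k$, standard Gaussian vector $\epsilon_k$, learning rate $\eta$ and inverse temperature $\beta$.
Its continuous limit preserves the Gibbs distribution, proportional to $e^{-\beta F}$, which concentrates on the global minimizers \cite{RRT}.
The time needed to find them is governed by $e^{\beta E_*}$, where $E_*$ is the depth of the deepest non-global well \cite{Hajek,HKS}.
Similar results hold with momentum \cite{Mon,GGZ}.

In practice one often uses Adam \cite{KB} instead.
Without bias correction, and with all operations taken coordinate by coordinate, it reads
\begin{align}\label{Adam}
m_{k+1}=\beta_1m_k+(1-\beta_1)g_k,\quad
v_{k+1}=\beta_2v_k+(1-\beta_2)g_k\odot g_k,\quad
x_{k+1}=x_k-\frac{\eta\,m_{k+1}}{\sqrt{\varepsilon+v_{k+1}}}.
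\end{align}
Adam is known to approach critical points under various conditions \cite{BB,BG,Def}.
The question of this paper is whether noise makes it a global optimizer, as it does for gradient descent.

Suzuki \cite{Suzuki} studied this question through the ergodicity of functional SDEs.
That paper states a global convergence theorem for a variant with full gradients, additive noise on $x_k$ and one common learning rate for all coordinates, and it leaves the coordinate-wise case open.
We do not use that theorem.
Its identification of the limit (Appendix D.4 there) treats the difference between the Adam drift and a Langevin drift as exponentially small in time.
We could not justify this step, since ergodicity gives only convergence to the stationary mean of the difference.

Other existing results do not settle the question either.
Nystr\"om \cite{Nys} proves ergodicity of a continuous model of Adam with additive noise on the momentum, but ergodicity does not say which minimum is selected.
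For such noise, Huffman and Cohen \cite{HC} rule out a class of free energy arguments.
Already for gradient diffusions with linear memory, the large deviation rate of the invariant measure is given only implicitly \cite{GPP}, and for SGD the corresponding rate need not be smallest at a global minimizer \cite{AIMM}.
The Gibbs distribution can be preserved by a correction drift if the preconditioner is a function of the current point \cite{MCF,BP}.
The algorithms of \cite{Li,Santa} are analyzed through such models, although their preconditioners depend on the past, and \cite{RN} shows that the sampler of \cite{Li} is biased.
Finally, the Adam-inspired samplers of \cite{LLW} and \cite{AdamMCMC} rely on a scalar time change and on a Metropolis step, respectively.

The obstacle is the memory $v_k$.
Langevin dynamics selects global minima because the cheapest way up a hill is the time reversal of the way down, and so costs exactly the height gained.
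For Adam this argument fails, because time reversal turns an average over the past into an average over the future.

We show that its conclusion can nevertheless be recovered.
We add to $m_{k+1}$ in (\ref{Adam}) the \emph{matched noise}
\begin{align}\label{matched}
\zeta_k=\left\{\frac{1-\beta_1}{\eta\beta}\Big(\sqrt{\varepsilon+v_{k+1}}-\beta_1^2\sqrt{\varepsilon+v_k}\Big)\right\}^{1/2}\odot\epsilon_k
\end{align}
and change nothing else.
This is well defined when $\beta_1^2<\sqrt{\beta_2}$, a condition which already appears in \cite{KB} and holds for the default parameters.
We prove that the resulting algorithm has the Gibbs distribution as its limit on the exponential scale, and that it finds global minima on the time scale $e^{\beta E_*}$.
To our knowledge, neither statement was known for a method with a coordinate-wise moving-average preconditioner.

Section \ref{SecMain} states the results and Section \ref{SecStrategy} explains the proof.
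Section \ref{SecFuture} discusses the limitations.
The remaining proofs are in the appendices.

\section{Main Result}\label{SecMain}

We write $|\cdot|$ for the Euclidean norm.
Let $\omega_0,\omega_1,\dots$ be independent copies of a random element $\omega$, which represents a minibatch.
All maps are assumed measurable.

\begin{assu}\label{A1}
Let $M\ge1$ and let $q\ge d+2$ be an integer.
The function $F$ is of class $C^q$, its derivatives of orders $1,\dots,q$ are bounded by $M$ in operator norm, and
\[
\langle\nabla F(x),x\rangle\ge|x|/M\qquad\text{for }|x|\ge M .
\]
The stochastic gradient $g(x;\omega)$ is bounded by $M$, is $M$-Lipschitz in $x$, and has mean $\nabla F(x)$.
\end{assu}

\begin{assu}\label{A2}
Let $c_1,c_2,M'>0$ and let $V$ be a compact convex subset of a Euclidean space.
The map $\psi(x;\omega)$ takes values in $V$ and is $M'$-Lipschitz in $x$.
The preconditioner $S$ is a $C^2$ map from a neighborhood of $V$ to the symmetric positive definite $d\times d$ matrices, and
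\[
\Gamma(v,w):=2c_1S(v)+c_2\,\mathrm{D}S(v)[w-v]
\]
is positive definite for all $v,w\in V$.
\end{assu}

\begin{rem}\label{RemEx}
Assumption \ref{A1} holds for any loss with bounded derivatives plus a regularizer $\lambda\sqrt{1+|x|^2}$ with $\lambda$ large enough.
Assumption \ref{A2} holds whenever $c_2<4c_1$ in each of the following cases.
\begin{enumerate}
\item Adam: $\psi=g\odot g$ and $S(v)=\mathrm{diag}\sqrt{\varepsilon+v}$.
\item The normalization of \cite{Suzuki}: $\psi=|g|^2$ and $S(v)=\sqrt{\varepsilon+v}\,I$.
\item Full-matrix Adam: $\psi=gg^\top$ and $S(v)=(\varepsilon I+v)^{1/2}$.
\item Shampoo \cite{Shampoo} with moving averages, where $g$ is a matrix: $\psi=(gg^\top,g^\top g)$ and $S(v_1,v_2)=(\varepsilon I+v_1)^{1/4}\otimes(\varepsilon I+v_2)^{1/4}$.
\end{enumerate}
Indeed, take for $V$ a large ball intersected with the relevant nonnegative cone.
Then $\mathrm{D}S(v)[w]\succeq0$ by operator monotonicity and $\mathrm{D}S(v)[v]\preceq S(v)/2$, so $\Gamma\succeq(2c_1-c_2/2)S$.
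\end{rem}

Put $\beta_1=1-c_1\eta$ and $\beta_2=1-c_2\eta$.
The algorithm is the Markov chain $Y_k=(x_k,m_k,v_k)$ on $\R^d\times\R^d\times V$ given by
\begin{align}\label{alg}
\begin{aligned}
v_{k+1}&=\beta_2v_k+(1-\beta_2)\psi(x_k;\omega_k),\\
m_{k+1}&=\beta_1m_k+(1-\beta_1)g(x_k;\omega_k)+\zeta_k,\\
x_{k+1}&=x_k-\eta S(v_{k+1})^{-1}m_{k+1},
\end{aligned}
\end{align}
where, conditionally on the past and on $\omega_k$,
\begin{align}\label{noise}
\zeta_k\sim\mathcal N\Big(0,\ \frac{c_1}{\beta}\big(S(v_{k+1})-\beta_1^2S(v_k)\big)\Big).
\end{align}
For Adam, this is (\ref{matched}).

For $A,A'\subset\R^d$, let $h(A,A')$ be the infimum, over continuous paths from $A$ to $A'$, of the maximum of $F$ on the path.
The critical depth \cite{Hajek} is
\[
E_*=\sup_{x\in\R^d}\big\{h(\{x\},\argmin F)-F(x)\big\}.
\]
Let $\sigma=0$ if $g$ and $\psi$ do not depend on $\omega$, and $\sigma=1$ otherwise.
The errors are measured by
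\[
\gamma=\beta^{-1/4}+\eta^{1/2}+\sigma\beta\eta,\qquad \delta=\gamma^{\,1-d/(q-1)} .
\]
Finally, $\hat x_K$ is chosen uniformly from $x_0,\dots,x_{K-1}$, and an initial state is called \emph{admissible} if $|x_0|,|m_0|\le2M$.

\begin{thm}\label{Main}
Under Assumptions \ref{A1} and \ref{A2}, there exist $\gamma_0,C>0$, depending only on $\alpha=(d,q,M,M',c_1,c_2,V,S)$, such that the following hold whenever $\gamma\le\gamma_0$.
\begin{enumerate}
\item[(i)] For every admissible initial state, $K\ge1$ and $r\ge0$,
\begin{align}
\Pb\big(F(\hat x_K)-\min F\ge r\big)&\le e^{C\beta\delta}\Big(e^{-(1-C\delta)\beta r}+\frac{e^{\beta E_*}}{K\eta}\Big),\label{tail}\\
\E[F(\hat x_K)]-\min F&\le C\delta+\frac{e^{\beta(E_*+C\delta)}}{K\eta}.\label{mean}
\end{align}
\item[(ii)] The law of $x_k$ converges in total variation to a distribution $\pi$ which does not depend on the initial state.
We have $\lim_k\E[F(x_k)]-\min F\le C\delta$, and for every $|x|\le M$,
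\begin{align}\label{gibbs}
\Big|\frac1\beta\log\pi\big(\{x':|x'-x|\le\delta\}\big)+F(x)-\min F\Big|\le C\delta .
\end{align}
\item[(iii)] For every $K$, there is an admissible initial state for which
\[
\Pb\big(\mathrm{dist}(x_k,\argmin F)\le\delta\text{ for some }k\le K\big)\le(1+K\eta)\,e^{-\beta(E_*-C\delta)} .
\]
\end{enumerate}
\end{thm}

For example, $\gamma\le3\beta^{-1/4}$ when $\eta\le\beta^{-5/4}$, and with full gradients $\eta\le\beta^{-1/2}$ is enough.
By (i), the excess loss is $O(\delta)$ after time $K\eta=e^{\beta(E_*+O(\delta))}$.
By (iii), the global minimizers cannot be reached from every start in a time with a smaller exponent.

Since the constants are uniform in $F$, the theorem applies to an empirical loss.
For independent samples $z_1,\dots,z_n$ distributed as $z$, let $L_n=\frac1n\sum_i\ell(\cdot;z_i)$ and $L=\E[\ell(\cdot;z)]$.

\begin{cor}\label{Cor}
Let $\gamma\le\gamma_0$. The following hold with $C$ depending only on $\alpha$.
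\begin{enumerate}
\item[(i)] Suppose that every $\ell(\cdot;z)$ satisfies the conditions on $F$ in Assumption \ref{A1} and that $\E|\ell(0;z)|<\infty$.
Then the algorithm run on $F=L_n$ from an admissible state satisfies
\[
\E[L(\hat x_K)]-\min L\le C\big(\delta+n^{-1/2}+e^{C\beta}/(K\eta)\big).
\]
\item[(ii)] Suppose that $F-\min F\le\kappa|\nabla F|^2$ on $\{F\le\min F+r_0\}$, as happens for some $\kappa,r_0>0$ when the global minimizers are nondegenerate.
If $\delta\le r_0/C$, then $\lim_k\E[F(x_k)]-\min F\le C(1+\kappa)/\beta$.
\end{enumerate}
\end{cor}

\begin{rem}
The covariance (\ref{noise}) is the one for which $m\mapsto\beta_1m+\zeta_k$ carries $\mathcal N(0,c_1S(v_k)/\beta)$ to $\mathcal N(0,c_1S(v_{k+1})/\beta)$.
It is thus a fluctuation--dissipation relation for a particle of varying mass $S(v_k)$.
This observation does not give an invariant measure, because the mass is correlated with the trajectory.
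Also, the restriction $c_2<4c_1$ is close to a real threshold.
When $c_2>4c_1(1+\varepsilon/\max_i\|\partial_iF\|_\infty^2)$, noiseless continuous-time Adam can have periodic orbits \cite{HC}.
\end{rem}

\section{Proof Strategy of Theorem \ref{Main}}\label{SecStrategy}

From now on $\min F=0$, and $\gamma_0$ is as small as needed.
The letters $C,c$ denote positive constants depending only on $\alpha$, which may change from line to line.
Assumption \ref{A1} gives $F(x)\ge(|x|-M)/M$ everywhere, $F\le2M^2$ on $\{|x|\le M\}$, and $E_*\le2M^2$.
The definition of $\gamma$ gives
\begin{align}\label{scales}
\beta^{-1}+\eta^2+\sigma\eta\le3\gamma^4,\qquad\beta\gamma\ge\beta^{3/4}\ge\gamma^{-3}.
\end{align}
In particular, constants and fixed powers of $\beta$ and $1/\gamma$ can be absorbed into $e^{C\beta\gamma}$.
We write $P$ for the transition kernel of (\ref{alg}).
The covariance of $\zeta_k$ is $c_1\eta\Gamma_k/\beta$, where by Taylor's theorem
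\begin{align}\label{Gammak}
\Gamma_k:=\eta^{-1}\big(S(v_{k+1})-\beta_1^2S(v_k)\big)=\Gamma\big(v_k,\psi(x_k;\omega_k)\big)+O(\eta),\qquad cI\preceq\Gamma_k\preceq CI .
\end{align}

For a state $y=(x,m,v)$, put $u=S(v)^{-1}m$, $\bar\psi(x)=\E[\psi(x;\omega)]$ and $\bar\Gamma(y)=\Gamma(v,\bar\psi(x))$. Define
\begin{gather*}
H(y)=F(x)+\frac{\langle m,S(v)^{-1}m\rangle}{2c_1},\qquad
B(y)=\langle\nabla F(x),m\rangle-|v-\bar\psi(x)|^2,\\
D(y)=|\nabla F(x)|^2+|m|^2+|v-\bar\psi(x)|^2 .
\end{gather*}
The energy $H$ and the correction $B$ come from the deterministic theory of Adam \cite{BB,BG}.

Following Freidlin and Wentzell \cite{FW}, we describe rare transitions by controlled paths.
A \emph{path with control $p$} is a solution on an interval $[0,T]$ of
\begin{align}\label{control}
\dot x=-u,\qquad\dot m=c_1(\nabla F(x)-m)+\bar\Gamma p,\qquad\dot v=c_2(\bar\psi(x)-v).
\end{align}
Its \emph{action} is $A=\frac1{2c_1}\int_0^T\langle p,\bar\Gamma p\rangle\,ds$.
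Since $\frac{d}{ds}S(v)=\bar\Gamma-2c_1S(v)$, the equation for $m$ is equivalent to
\begin{align}\label{udot}
\dot u=f(y,p):=c_1u+S(v)^{-1}\big\{c_1\nabla F(x)+\bar\Gamma(p-u)\big\},
\end{align}
and
\begin{align}\label{energy}
\dot H=\frac1{c_1}\langle u,\bar\Gamma p\rangle-\frac1{2c_1}\langle u,\bar\Gamma u\rangle
=\frac1{2c_1}\langle p,\bar\Gamma p\rangle-\frac1{2c_1}\langle p-u,\bar\Gamma(p-u)\rangle .
\end{align}
So the action is at least the gain in energy, with equality exactly when $p=u$.
We call a path with $p=u$ an \emph{ascent}, and one with $p=0$ a \emph{descent}.

Classically, an ascent to a given point is found by solving its equation backward from that point \cite[Chapter 4]{FW}.
Here this does not work, since the backward equation for $v$ is unstable and in general leaves $V$.
We instead solve for $(x,u)$ backward and for $v$ forward, and match the two by Schauder's theorem.

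\begin{thm}\label{Uphill}
Let $F(x)\le2M^2+1$.
\begin{enumerate}
\item[(i)] For some $v\in V$, there is an ascent from a state $y^-$ with $D(y^-)\le\gamma^2$ to $(x,0,v)$. Its action is $F(x)-H(y^-)$.
\item[(ii)] For every $v\in V$, there is a descent from $(x,0,v)$ to a state $y^+$ with $D(y^+)\le\gamma^2$.
\end{enumerate}
Both paths have duration at most $C\gamma^{-2}$ and satisfy $H\le F(x)$ and $|m|+|p|+|\dot p|\le C$.
\end{thm}

In (i) we control neither the starting point nor the final memory $v$.
The rest of the argument is designed so that this information is not needed.

Lemma \ref{Pieces} covers $\{|\nabla F|\le\gamma\}$ by connected compact \emph{pieces} $\K_1,\dots,\K_N$, with $N\gamma\le C\delta$.
On $\K_i$, the function $F$ is within $C\gamma$ of $F_i:=\min_{\K_i}F$.
Put $\bar y(x)=(x,0,\bar\psi(x))$ and
\[
R_i=\{y:|y-\bar y(x)|\le\gamma\text{ for some }x\in\K_i\},\qquad R=\bigcup_iR_i\supset\{D\le\gamma^2\}.
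\]
For a set $I$ of indices, $\K_I$ and $R_I$ denote the corresponding unions.
Upper bounds on transition probabilities come from a Lyapunov function.

\begin{prop}\label{Drift}
There are constants $\kappa_1,\kappa_2,C_1>0$ such that $W=(1-\kappa_1\gamma)H-\kappa_2\gamma B$ and $G=e^{\beta W}$ satisfy
\[
PG\le G\exp\{\eta(C_1-\beta\gamma D)\}.
\]
\end{prop}

Since $|B|\le C(1+H)$ and $\beta\gamma^3\ge1/\gamma$, it follows that
\begin{gather}
|W-H|\le C\gamma(1+H),\qquad|W-F_i|\le C\gamma\ \text{ on }R_i,\label{WH}\\
PG\le e^{C_1\eta}G\ \text{ everywhere},\qquad PG\le e^{-\eta}G\ \text{ outside }R.\label{PG}
\end{gather}

A \emph{cut} is a partition $(I,J)$ of $\{1,\dots,N\}$ into two nonempty sets.
Its \emph{height} is $h=h(\K_I,\K_J)\le2M^2$.
Theorem \ref{Uphill} implies that every cut can be crossed at the optimal cost from at least one piece.

\begin{prop}\label{Cross}
For every cut $(I,J)$ of height $h$, there are $i\in I$, $j\in J$ and an integer $1\le k_1\le C/(\eta\gamma^2)$ such that
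\[
P^k(y,R_j)\ge e^{-\beta(h-F_i+C\gamma)}\qquad\text{for all }y\in R_i,\quad k_1\le k\le k_1+1/\eta .
\]
\end{prop}

Let $\mu$ be one of the following two measures.
The first is $K^{-1}\sum_{k<K}P^k(y_0,\cdot)$ with $y_0$ admissible, and then we put $t=K\eta$.
The second is the invariant measure $\mu_\infty$ of Lemma \ref{Inv}, and then we put $t=\infty$.
Define $b_i=\mu(R_i)e^{\beta F_i}$.
The flows across a cut in the two directions differ by $O(1/t)$, and comparing them gives the following.

\begin{prop}\label{Flux}
For every cut $(I,J)$ of height $h$,
\[
\min_{i\in I}b_i\le e^{C\beta\gamma}\max\Big\{\max_{j\in J}b_j,\ \frac{e^{\beta h}}t\Big\}.
\]
\end{prop}

Now number the pieces so that $b_1\ge\dots\ge b_N$.
A piece $\K_j$ which meets $\argmin F$ has $b_j\le1$.
Fix $i$ and let $b^*=\max\{1,e^{\beta(F_i+E_*)}/t\}$.
If $s\ge i$ and $b_s>b^*$, then $I=\{1,\dots,s\}$ contains $i$, and its complement $J$ satisfies $\K_J\supset\argmin F$.
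This cut has height at most $F_i+E_*$, so
\[
b_s\le e^{C\beta\gamma}\max\{b_{s+1},b^*\}.
\]
Iterating at most $N$ times gives $b_i\le e^{C\beta\delta}b^*$, and hence
\begin{align}\label{mass}
\mu(R_i)\le e^{C\beta\delta}\Big(e^{-\beta F_i}+\frac{e^{\beta E_*}}t\Big),\qquad1\le i\le N.
\end{align}
When $t=\infty$, the same cuts give $b_s\le e^{C\beta\gamma}b_{s+1}$ for every $s<N$, so
\begin{align}\label{flat}
\max_ib_i\le e^{C\beta\delta}\min_ib_i .
\end{align}
These are the desired estimates near the critical points.
Appendix \ref{SecProofs} extends them to the whole space, which proves Theorem \ref{Main}.

\section{Future Works}\label{SecFuture}

With matched noise, Adam selects the same minima as Langevin dynamics, on the same exponential time scale.
Several points remain open.

First, the uniform error $\delta$ is of order nearly $\beta^{-1/4}$ for very smooth $F$, whereas the Gibbs distribution has excess loss $O(\beta^{-1}\log\beta)$.
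We recover the latter order only under the local condition of Corollary \ref{Cor}(ii), and we have not tracked the dependence of the constants on $d$.
Derivatives of order higher than two are used only to count the pieces, and we do not know whether they are needed.

Second, the finite-time bound concerns a uniformly chosen iterate.
For the last iterate we prove convergence without a rate.
A sharp rate would be the natural step toward a cooling schedule of Hajek's type.
Finally, we have not shown that (\ref{noise}) is the only covariance which works for every objective.

\appendix

\section{Results on Critical Points and Controlled Paths}

\subsection{Covering of nearly critical points}

We use the following fact (\cite{Yom}; see \cite[Chapter 4]{YC}).
If $Q$ is a polynomial of degree at most $k$ on $\R^d$, then $\{x\in[0,1]^d:Q(x)\le0\}$ has at most $C(d,k)$ connected components, and any two points of a component are joined within it by a curve of length at most $C(d,k)$.
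The next lemma is the argument behind Yomdin's quantitative Sard theorem.

\begin{lem}\label{Pieces}
There are $N\le C\gamma^{-d/(q-1)}$ nonempty compact sets $\K_i$ with
\[
\{|\nabla F|\le\gamma\}\subset\bigcup_i\K_i\subset\{|\nabla F|\le C\gamma\}\subset\{|x|<M\},
\]
such that any two points of $\K_i$ are joined within $\K_i$ by a curve of length at most $C$.
In particular, the oscillation of $F$ on $\K_i$ is at most $C\gamma$.
\end{lem}

\begin{proof}
We have $|\nabla F|\ge1/M$ on $\{|x|\ge M\}$.
Cover $\{|x|\le M\}$ by $C\gamma^{-d/(q-1)}$ closed cubes of side $\gamma^{1/(q-1)}$.
On each cube, $\nabla F$ differs from a Taylor polynomial $T$ of degree $q-2$ by at most $C'\gamma$.
Take as pieces the components of $\{|T|^2\le(1+C')^2\gamma^2\}$ in each cube.
\end{proof}

\subsection{Proof of Theorem \ref{Uphill}}

\noindent{\bf\underline{Step 1}} For every $T>0$, some ascent of duration $T$ ends at position $x$ with $m=0$.

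\medskip\noindent
Fix $v_0\in V$.
Let $\mathcal V$ be the set of functions $v:[0,T]\to V$ with Lipschitz constant at most $c_2\,\mathrm{diam}V$.
It is convex, and compact in the uniform norm.
Given $v\in\mathcal V$, solve
\[
\dot X=-u,\qquad\dot u=c_1u+c_1S(v)^{-1}\nabla F(X),\qquad(X(T),u(T))=(x,0)
\]
backward in time.
The vector field is globally Lipschitz, so the solution exists on $[0,T]$, and by Gronwall's inequality it depends continuously on $v$.
Put
\[
\tilde v(s)=e^{-c_2s}v_0+c_2\int_0^se^{-c_2(s-s')}\bar\psi(X(s'))\,ds' .
\]
Then $\tilde v(s)\in V$ by convexity, and $\dot{\tilde v}=c_2(\bar\psi(X)-\tilde v)$.
Thus $v\mapsto\tilde v$ is a continuous map of $\mathcal V$ into itself, and it has a fixed point by Schauder's theorem.
By (\ref{udot}), the corresponding triple $(X,S(v)u,v)$ is a path with control $p=u$.

\medskip\noindent{\bf\underline{Step 2}} Long ascents and descents meet $\{D\le\gamma^2\}$.

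\medskip\noindent
Consider either this ascent or the descent of duration $T$ from $(x,0,v)$.
By (\ref{energy}), $H$ is monotone, takes values in $[0,F(x)]$, and satisfies $|\dot H|\ge c|m|^2$.
Hence $m$, $p$, $\dot p$ and $B$ are bounded by $C$, and $\int_0^T|m|^2ds\le C$.
With $w=v-\bar\psi(X)$, equation (\ref{control}) and $|p|\le C|m|$ give, almost everywhere,
\[
\dot B\ge c_1|\nabla F|^2+2c_2|w|^2-C|m|\big(|m|+|\nabla F|+|w|\big)\ge cD-C|m|^2 .
\]
Therefore $\int_0^TD\,ds\le C$, with $C$ independent of $T$.
For $T=C\gamma^{-2}$, there is a time at which $D\le\gamma^2$.
Start the ascent, or stop the descent, at that time.
The value of the action follows from (\ref{energy}). \qed

\section{Results on Transition Probabilities}

\subsection{Proof of Proposition \ref{Drift}}

We assume $\kappa_1\gamma\le1/2$ and $\kappa_2\gamma\le1$.
In this proof, $C$ and $c$ do not depend on $\kappa_1,\kappa_2$.
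Consider one step from $y$ to $y'$, and write $\Delta$ for increments.
Put $S=S(v)$, $S'=S(v')$, $\bar g=\nabla F(x)$, $w=v-\bar\psi(x)$, and
\[
e_g=g(x;\omega)-\bar g,\qquad e_\psi=\psi(x;\omega)-\bar\psi(x),\qquad\rho=\eta^2D(y)+\sigma\eta^2+|\zeta|^2 .
\]
The vectors $m'-m$, $m'-\beta_1m$, $S'^{-1}m'-u$, $\beta_1S'^{-1}m-u$, $x'-x$ and $w'-w$ are all $O(\sqrt\rho)$.
Moreover, $\beta_1^2S'^{-1}-S^{-1}=-\eta S^{-1}\Gamma_0S'^{-1}$.
Expanding $m'=\beta_1m+c_1\eta(\bar g+e_g)+\zeta$, we find
\[
\Delta\frac{\langle m,S^{-1}m\rangle}{2c_1}=-\frac\eta{2c_1}\langle u,\Gamma_0u\rangle+\eta\langle u,\bar g+e_g\rangle+\frac{\langle u,\zeta\rangle}{c_1}+O(\rho),\qquad
\Delta F=-\eta\langle\bar g,u\rangle+O(\rho).
\]
Next, $w'-w=c_2\eta(e_\psi-w)+O(\eta|m'|)$ and $\nabla F(x')-\bar g=O(\eta|m'|)$.
By Young's inequality,
\[
\Delta B\ge\eta(cD-C|m|^2)+\langle\bar g,\zeta\rangle+\eta\big(c_1\langle\bar g,e_g\rangle-2c_2\langle w,e_\psi\rangle\big)-C\rho .
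\]
With $\theta=1-\kappa_1\gamma$ and $l=\theta u/c_1-\kappa_2\gamma\bar g$, these estimates give
\[
\Delta W\le-\frac{\theta\eta}{2c_1}\langle u,\Gamma_0u\rangle-\kappa_2\gamma\eta(cD-C|m|^2)+\langle l,\zeta\rangle+\eta\chi+C\rho ,
\]
where $\chi$ is a centered function of $\omega$ with $|\chi|\le C\sigma\sqrt D$.

Given $\omega$, the vector $\zeta$ is Gaussian with covariance $c_1\eta\Gamma_0/\beta$.
Hence
\begin{align*}
\log\E\big[e^{\beta\langle l,\zeta\rangle+C\beta|\zeta|^2}\,\big|\,\omega\big]
&\le C\eta+(1+C\eta)\frac{c_1\beta\eta}2\langle l,\Gamma_0l\rangle\\
&\le C\eta+\beta\eta\Big\{\frac{\theta^2}{2c_1}\langle u,\Gamma_0u\rangle+C\kappa_2\gamma|m||\bar g|+C(\kappa_2^2\gamma^2+\eta)D\Big\}.
\end{align*}
Since $\theta-\theta^2\ge\kappa_1\gamma/2$, the two terms containing $\Gamma_0$ contribute at most $-c\kappa_1\beta\eta\gamma|m|^2$, for every $\omega$.
Hoeffding's lemma gives $\log\E[e^{\beta\eta\chi}]\le C\sigma\beta^2\eta^2D\le C\beta\eta\gamma D$.
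Also $\beta\sigma\eta^2\le\eta$.
Applying Young's inequality to $|m||\bar g|$, we conclude that
\[
\log\frac{PG}G\le C\eta-\beta\eta\gamma\Big\{(c\kappa_1-C\kappa_2)|m|^2+\big(c\kappa_2-C-C\kappa_2^2\gamma\big)D\Big\}.
\]
Choose $\kappa_2$ large, then $\kappa_1$ large, and then $\gamma_0$ small. \qed

\begin{rem}\label{RemFixed}
This proof uses only $\max\{\eta,\sigma\beta\eta\}\le\gamma\le\gamma_0$.
The proposition therefore remains true with $\gamma$ replaced by $\gamma_0$.
\end{rem}

\subsection{Probability of following a controlled path}

Our paths last for a time of order $\gamma^{-2}$, which is too long for Gronwall's inequality.
We therefore include a stabilizing feedback in the change of measure.
In the next two lemmas, the constants and $\gamma_0$ may also depend on $C_0$.
Both lemmas are applied only with $C_0$ depending on $\alpha$.

\begin{lem}\label{Track}
Let $y^*$ be a path with control $p^*$, duration $T\le C_0\gamma^{-2}$ and action $A\le C_0$.
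Suppose that $|m^*|,|p^*|\le C_0$ and that $p^*$ is $C_0$-Lipschitz.
If $|y-y^*(0)|\le C_0\gamma$, then
\[
\Pb_y\Big(|Y_{\lfloor T/\eta\rfloor}-y^*(T)|\le C(\gamma e^{-cT}+\gamma^2)\Big)\ge\exp\big\{-\beta(\sqrt A+C\gamma)^2\big\}.
\]
\end{lem}

\begin{proof}
A starred quantity with index $k$ is evaluated at time $k\eta$, and all sums run over $0\le k<\lfloor T/\eta\rfloor$.
Put $u_k=S(v_k)^{-1}m_k$ and
\[
e_k=(e_k^x,e_k^u,e_k^v)=(x_k-x_k^*,\ u_k-u_k^*,\ v_k-v_k^*).
\]
Then $|e_0|\le C\gamma$ and $|Y_k-y_k^*|\le C|e_k|$.

\medskip\noindent{\bf\underline{Step 1}} Change of measure.

\medskip\noindent
Define $p_k$ by $f(Y_k,p_k)=f(y_k^*,p_k^*)+e_k^x-2e_k^u$, that is,
\[
p_k=u_k+\bar\Gamma(Y_k)^{-1}\Big\{S(v_k)\big(f(y_k^*,p_k^*)+e_k^x-2e_k^u-c_1u_k\big)-c_1\nabla F(x_k)\Big\}.
\]
The maps $\bar\Gamma^{-1}$, $S$ and $\nabla F$ are bounded and Lipschitz, and $u^*,p^*$ are bounded.
Hence $|p_k-p_k^*|\le C|e_k|$.
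Let $\tilde\Pb$ be the law under which $\omega_k$ is drawn as before and $\tilde\zeta_k=\zeta_k-\eta\Gamma_kp_k$ has the conditional law (\ref{noise}).
Then
\begin{align}\label{LR}
\log\frac{d\tilde\Pb}{d\Pb}=\beta\hat A+\mathcal M,\qquad
\hat A=\frac\eta{2c_1}\sum\langle p_k,\Gamma_kp_k\rangle,\qquad
\mathcal M=\frac\beta{c_1}\sum\langle p_k,\tilde\zeta_k\rangle,
\end{align}
and $\tilde\E[\mathcal M^2]=2\beta\tilde\E[\hat A]$.

\medskip\noindent{\bf\underline{Step 2}} The error stays small under $\tilde\Pb$.

\medskip\noindent
From (\ref{alg}) and $S(v_{k+1})=\beta_1^2S(v_k)+\eta\Gamma_k$, we obtain
\[
u_{k+1}-u_k=S(v_{k+1})^{-1}\Big[\eta\big\{c_1\beta_1S(v_k)u_k+c_1g(x_k;\omega_k)+\Gamma_k(p_k-u_k)\big\}+\tilde\zeta_k\Big].
\]
Since $\Gamma(v,\cdot)$ is affine, (\ref{Gammak}) shows that the conditional mean of this increment is $\eta f(Y_k,p_k)+O(\eta^2(1+|e_k|))$.
The time derivatives of $x^*,u^*,v^*$ are Lipschitz.
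Writing $\tilde\E_k$ for the expectation given the history before $\omega_k$, we get
\begin{align*}
\tilde\E_k[e_{k+1}-e_k]&=\eta\Big(-e_k^u,\ e_k^x-2e_k^u,\ c_2\big(\bar\psi(x_k)-\bar\psi(x_k^*)-e_k^v\big)\Big)+O\big(\eta^2(1+|e_k|)\big),\\
\tilde\E_k|e_{k+1}-e_k|^2&\le C\eta^2|e_k|^2+C(\eta^4+\sigma\eta^2+\eta/\beta).
\end{align*}
Along the linear field $(-e^u,e^x-2e^u)$, the form $\Phi_0=|e^x|^2+|e^x-e^u|^2$ has derivative at most $-\Phi_0$.
Let $\Phi=\Phi_0+\kappa|e^v|^2$ with $\kappa>0$ a small constant.
Young's inequality and (\ref{scales}) give $\tilde\E_k[\Phi(e_{k+1})]\le(1-2c\eta)\Phi(e_k)+C\eta\gamma^4$.
Therefore
\begin{align}\label{err}
\tilde\E|e_k|^2\le C(\gamma^2e^{-2ck\eta}+\gamma^4),\qquad\tilde\E\Big[\eta\sum|e_k|^2\Big]\le C\gamma^2 .
\end{align}

\medskip\noindent{\bf\underline{Step 3}} Estimate of the likelihood ratio.

\medskip\noindent
Put $a=\sqrt A+\gamma$ and
\[
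A'=\frac\eta{2c_1}\sum\langle p_k^*,\Gamma_kp_k^*\rangle,\qquad A''=\frac\eta{2c_1}\sum\langle p_k^*,\bar\Gamma(y_k^*)p_k^*\rangle .
\]
The function $\bar\Gamma(y^*)^{1/2}p^*$ is Lipschitz in time.
By Minkowski's inequality, $\sqrt{A''}\le\sqrt A+C\eta\sqrt T\le\sqrt A+C\gamma$.
In particular, $\eta\sum|p_k^*|^2\le Ca^2$.

The matrix $\Gamma_k-\bar\Gamma(y_k^*)$ is the sum of a martingale difference bounded by $C\sigma$ and a term $O(\eta+|e_k|)$.
Hence
\[
\tilde\E|A'-A''|\le C\sqrt{\sigma\eta}\,a+C\gamma a^2\le C\gamma a .
\]
Minkowski's inequality also gives $\hat A^{1/2}\le A'^{1/2}+C(\eta\sum|e_k|^2)^{1/2}$.
Thus $\tilde\E[\hat A]\le Ca^2$ and $\tilde\E|\mathcal M|\le C\sqrt\beta\,a\le C\beta\gamma a$.

By (\ref{err}) and Markov's inequality, there is an event of $\tilde\Pb$-probability at least $1/2$ on which
\[
|Y_{\lfloor T/\eta\rfloor}-y^*(T)|\le C(\gamma e^{-cT}+\gamma^2),\qquad\beta\hat A+\mathcal M\le\beta(\sqrt A+C\gamma)^2 .
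\]
By (\ref{LR}), its $\Pb$-probability is at least $\frac12\exp\{-\beta(\sqrt A+C\gamma)^2\}$.
The factor $1/2$ can be absorbed because $\beta\gamma^2\ge1$.
\end{proof}

\subsection{Motion inside a piece}

The \emph{holding path} from $(x,0,v)$ is the path with control $p=-c_1\bar\Gamma^{-1}\nabla F(x)$.
It keeps the position at $x$ and the momentum at $0$, while $v-\bar\psi(x)$ decays like $e^{-c_2s}$.
Its action on $[0,T]$ is at most $CT|\nabla F(x)|^2$.

\begin{lem}\label{Move}
There is an integer $1\le k_0\le C/(\eta\gamma)$ with the following property.
If $x,x'$ belong to the same piece, $|y-\bar y(x)|\le C_0\gamma$ and $k_0\le k\le k_0+1/\eta$, then
\[
\Pb_y\big(|Y_k-\bar y(x')|\le\gamma\big)\ge e^{-C\beta\gamma}.
\]
\end{lem}

\begin{proof}
By Lemma \ref{Pieces}, the piece contains points $x=x^1,\dots,x^s=x'$ with $s=\lceil C/\gamma\rceil$ and $|\bar y(x^{j+1})-\bar y(x^j)|\le\gamma$.
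Apply Lemma \ref{Track} to the constant holding path at $\bar y(x^j)$, with a duration in $[T_0,T_0+2]$.
If $T_0$ is a large constant, the final error is at most $\gamma$.
So from within $(C_0+2)\gamma$ of $\bar y(x^j)$, the chain arrives within $\gamma$ of $\bar y(x^j)$ with probability at least $e^{-C\beta\gamma^2}$.
Do this for $j=1,\dots,s$ in turn, using $\lceil T_0/\eta\rceil$ steps each time and up to $1/\eta$ further steps the last time.
The Markov property gives the claim.
\end{proof}

\section{Auxiliary Results on Ergodicity}

\begin{lem}\label{Inv}
We have $P^kG\le G+e^{C\beta}$ for all $k$.
There is an invariant probability measure $\mu_\infty$ with $\mu_\infty(G)\le e^{C\beta}$.
\end{lem}

\begin{proof}
By (\ref{WH}) and (\ref{PG}), $PG\le e^{-\eta}G+\eta e^{C\beta}$, which gives the first claim.
The kernel $P$ is Feller and $G$ has compact sublevel sets.
The second claim follows from the Krylov--Bogolyubov argument and Fatou's lemma.
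\end{proof}

\begin{lem}\label{TV}
From every initial state, the law of $x_k$ converges in total variation to the $x$-marginal $\pi$ of $\mu_\infty$.
\end{lem}

\begin{proof}
In this proof, $C'$ may depend on $\eta$ and $\beta$.
The initial state and the sequence $(\omega_{k-1},x_k)_{k\ge1}$ determine the chain, because $m_k=S(v_k)(x_{k-1}-x_k)/\eta$.
Reconstruct two chains from the same sequence and two initial states $y,y'$.
Then $|v_k-v_k'|\le C'\beta_2^k$, and $|m_k-m_k'|\le C'\beta_2^k|m_k|$ for $k\ge2$.

Given the past and $\omega_k$, the two conditional laws of $x_{k+1}$ are Gaussian, with covariances bounded above and below.
Their means and covariances differ by at most $C'\beta_2^k(1+|y|+|y'|+|m_k|)$.
By the chain rule and Lemma \ref{Inv}, the relative entropy between the two laws of the whole sequence is bounded for $y,y'$ in any compact set.
By the Bretagnolle--Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$, their total variation distance is bounded away from $1$ on that set.

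Let $\mathcal A$ be a tail event of $(x_k)$.
Its conditional probability given the history up to time $k$ is a function $f_k(Y_k)$.
By the previous paragraph, on each compact set $|f_k(y)-f_k(y')|$ is bounded away from $1$, uniformly in $k$.
Run independent chains $Y,Y'$ from any two states.
By L\'evy's zero-one law, $f_k(Y_k)$ and $f_k(Y_k')$ converge to the two indicators of $\mathcal A$.
By Fatou's lemma, $\liminf_k\{G(Y_k)+G(Y_k')\}<\infty$ almost surely.
So the two indicators differ by less than $1$, and are equal.

Hence $\Pb_y$ and $\Pb_{y'}$ agree on the tail $\sigma$-field of $(x_k)$.
By backward martingale convergence, their total variation distance on $\sigma(x_j:j\ge k)$ tends to $0$.
Integrating in $y'$ against $\mu_\infty$ completes the proof.
\end{proof}

\section{Proofs of Results in Main Sections}\label{SecProofs}

\subsection{Proof of Proposition \ref{Cross}}

\noindent{\bf\underline{Step 1}} Choice of a crossing point.

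\medskip\noindent
Let $U_I$ be the closed $\gamma$-neighborhood of $\K_I$.
Let $O_I$ be the union of the components of the open set $\{F<h\}$ which meet $\K_I$.
Define $U_J$ and $O_J$ in the same way.
By the definition of $h$, the sets $O_I\cap\K_J$, $O_J\cap\K_I$ and $O_I\cap O_J$ are empty.
Every component of $\{F<h\}$ contains a local minimizer, so $O_I\cup O_J=\{F<h\}$.
It follows that
\[
A_I=U_I\cup\big(O_I\cap\{F\le h-\gamma^2/2\}\big)
\]
and the analogous set $A_J$ are closed.

Take a curve from $\K_I$ to $\K_J$ on which $F\le h+\gamma^2/2$.
Move it for time $\gamma$ along the Lipschitz vector field $-\nabla F/\max\{|\nabla F|,\gamma\}$.
Each point moves by at most $\gamma$, and $F$ does not increase.
A point whose trajectory meets $\{|\nabla F|\le\gamma\}$ ends in $U_I\cup U_J$.
For any other point, $F$ decreases by at least $\gamma^2$.
So the new curve lies in $A_I\cup A_J$, starts in $A_I$ and ends in $A_J$.
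By connectedness, it contains a point $x\in A_I\cap A_J$, and $F(x)\le h+\gamma^2/2$.

\medskip\noindent{\bf\underline{Step 2}} Construction of the transition.

\medskip\noindent
Since $O_I\cap O_J$ is empty, there are three cases.
In each we combine at most four stages by the Markov property.
The last stage is always Lemma \ref{Move} in a piece $\K_j$ with $j\in J$.
It brings the chain into $R_j$ and provides the range of $1/\eta$ values of $k$.
The lengths of the stages do not depend on $y\in R_i$, and their sum is at most $C/(\eta\gamma^2)$.

\emph{Case 1: $x\in U_I\cap U_J$.}
Choose pieces $\K_i$ and $\K_j$ within distance $\gamma$ of $x$, with $i\in I$ and $j\in J$.
Lemma \ref{Move} brings the chain from $R_i$ to within $C\gamma$ of $\bar y(x)$, and then into $R_j$.
The probability is at least $e^{-C\beta\gamma}$.
This suffices because $F_i\le F(x)+C\gamma\le h+C\gamma$.

\emph{Case 2: $x\in U_I\cap O_J$.}
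Choose $i$ and reach the $C\gamma$-neighborhood of $\bar y(x)$ as in Case 1.
Then use Lemma \ref{Track} to follow the descent from $\bar y(x)$ given by Theorem \ref{Uphill}.
Since $F\le F(x)<h$ along it, its final position $x^+$ lies in $O_J$.
As $|\nabla F(x^+)|\le\gamma$, we have $x^+\in\K_j$ for some $j\in J$.
The chain is now within $C\gamma$ of $\bar y(x^+)$, and the last stage applies.
The total probability is again at least $e^{-C\beta\gamma}$.

\emph{Case 3: $x\in O_I\cap U_J$.}
Take the ascent from $y^-$ to $(x,0,v)$ given by Theorem \ref{Uphill}.
Its position stays in $O_I$, so it starts at a point $x^-$ of a piece $\K_i$ with $i\in I$.
Its action is at most $h-F_i$.
Lemma \ref{Move} brings the chain from $R_i$ to within $\gamma$ of $\bar y(x^-)$, hence within $2\gamma$ of $y^-$.
By Lemma \ref{Track}, the chain then arrives within $C\gamma$ of $(x,0,v)$ with probability at least $e^{-\beta(h-F_i+C\gamma)}$.

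Next, follow the holding path from $(x,0,v)$ for time $1/\gamma$.
Since $x\in U_J$, we have $|\nabla F(x)|\le C\gamma$, so this path has action at most $C\gamma$.
It ends within $\gamma$ of $\bar y(x)$.
By Lemma \ref{Track}, with probability at least $e^{-C\beta\gamma}$ the chain arrives within $C\gamma$ of $\bar y(x')$, where $x'\in\K_J$ is a point nearest to $x$.
The last stage completes the proof. \qed

\subsection{Proof of Proposition \ref{Flux}}

To obtain estimates which are uniform in $\eta$, we observe the chain at random times.
Mark each $k\ge1$ independently with probability $\lambda=1-e^{-C_1\eta}$.
Let $Z_0=Y_0$ and let $Z_s$ be the state at the $s$-th marked time.
Then $Z$ is a Markov chain with kernel $Q=\sum_{k\ge1}\lambda(1-\lambda)^{k-1}P^k$.
Since $\|\mu P^k-\mu\|_{\mathrm{TV}}\le k\eta/t$, we have
\begin{align}\label{almost}
\|\mu Q^s-\mu\|_{\mathrm{TV}}\le Cs/t .
\end{align}
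Put $R'=R\setminus R_J\subset R_I$.
Let $1-\varphi(y)$ be the probability that $Z$, started at $y$, visits $R$ at some time $s\ge0$ and that its first visit is in $R'$.
Then $\varphi=1$ on $R_J$, $\varphi=0$ on $R'$, and $Q\varphi=\varphi$ outside $R$.

\medskip\noindent{\bf\underline{Step 1}} For $j\in J$ and $y\in R_j$, we have $1-Q\varphi(y)\le e^{-\beta(h-F_j-C\gamma)}$.

\medskip\noindent
Let $\tau$ be the first marked time with $Y_\tau\in R$.
Then $1-Q\varphi(y)=\Pb_y(\tau<\infty,\,Y_\tau\in R')$.
On this event, the polygon through $x_0,\dots,x_\tau$, extended by two segments of length at most $\gamma$, joins $\K_J$ to $\K_I$.
On the segment $[x_{k-1},x_k]$,
\begin{align}\label{segment}
F\le F(x_k)+C\eta|m_k|\le H(Y_k)+C\eta^2 .
\end{align}
By (\ref{WH}), it follows that $\max_{k\le\tau}W(Y_k)\ge h-C\gamma$.

By (\ref{PG}), $(1-\lambda\one_R)PG\le G$.
So $G(Y_k)\one_{\{\tau\ge k\}}$, $k\ge1$, is a supermartingale for the filtration generated by $Y_0,\dots,Y_k$ and the marks before $k$.
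Its initial mean, and also $G(y)$, are at most $e^{\beta(F_j+C\gamma)}$.
The maximal inequality gives the claim.

\medskip\noindent{\bf\underline{Step 2}} Upper bound on the flow into $R_J$.

\medskip\noindent
With $C$ large enough, put
\[
\Sigma=\sum_{j\in J}\mu(R_j)e^{-\beta(h-F_j-C\gamma)}+\frac1t .
\]
By (\ref{almost}),
\[
\mu(\one_{R'}Q\varphi)-\mu\big(\one_{R_J}(1-Q\varphi)\big)=\mu(Q\varphi-\varphi)\le C/t .
\]
Step 1 therefore gives $\mu(\one_{R'}Q\varphi)\le C\Sigma$.
If $Z_0\in R'$ and $Z_s\in R_J$, then the last visit to $R'$ before time $s$ is followed by a next visit to $R$ which lies in $R_J$.
Hence
\[
\Pb_\mu(Z_0\in R',\,Z_s\in R_J)\le\sum_{s'<s}\mu Q^{s'}(\one_{R'}Q\varphi)\le Cs^2\Sigma .
\]
If $j\in J$ and $R_j$ meets $R_I$, then $h\le F_j+C\gamma$.
So $\mu(R_I\cap R_J)\le\Sigma$, and we conclude that
\begin{align}\label{inflow}
\Pb_\mu(Z_0\in R_I,\,Z_s\in R_J)\le Cs^2\Sigma,\qquad s\ge1 .
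\end{align}

\medskip\noindent{\bf\underline{Step 3}} Lower bound on the same flow.

\medskip\noindent
Take $i,j,k_1$ from Proposition \ref{Cross}, and let $s_0=\lceil2\lambda(k_1+1/\eta)\rceil\le C\gamma^{-2}$.
By Markov's inequality, each time $1\le k\le k_1+1/\eta$ is among the first $s_0$ marked times with probability at least $\lambda/2$.
For $y\in R_i$, this gives
\[
\sum_{s=1}^{s_0}Q^s(y,R_j)\ge\frac\lambda2\sum_{k_1\le k\le k_1+1/\eta}P^k(y,R_j)\ge c\,e^{-\beta(h-F_i+C\gamma)} .
\]
Integrating over $R_i$ and using (\ref{inflow}), we obtain $b_i\le Cs_0^3e^{\beta(h+C\gamma)}\Sigma$.
The factors $s_0^3$ and $N$ are absorbed by (\ref{scales}). \qed

\subsection{Proof of Theorem \ref{Main}}

\noindent{\bf\underline{Step 1}} Proof of (i).

\medskip\noindent
For $r\ge0$, put $\phi_r=\log(1+e^{-\beta r}G)$ and $s_r=G/(G+e^{\beta r})$.
By concavity and (\ref{PG}),
\[
P\phi_r-\phi_r\le s_r\,(PG/G-1)\le\eta\,s_r\,(-1/2+C\one_R).
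\]
We also have $\mu(P\phi_r-\phi_r)\ge-C\beta\eta/t$.
For $t<\infty$ this follows by telescoping, since $\phi_r\ge0$ and $\phi_r(y_0)\le C\beta$.
For $t=\infty$ it follows from invariance.
Therefore, by (\ref{WH}) and (\ref{mass}),
\begin{align}\label{sr}
\mu(s_r)\le C\sum_i\mu(R_i)\min\big\{1,e^{\beta(F_i+C\gamma-r)}\big\}+\frac{C\beta}t
\le e^{C\beta\delta}\Big(e^{-\beta r}+\frac{e^{\beta E_*}}t\Big).
\end{align}
On $\{F\ge r\}$, (\ref{WH}) gives $s_{(1-C\gamma)r}\ge\frac12e^{-C\beta\gamma}$.
This proves (\ref{tail}), and also its analogue for $\pi$ with $K=\infty$.

The first term in (\ref{tail}) is at most $e^{-\beta r/4}$ for $r\ge C_2\delta$, where $C_2$ is a large constant.
By Lemma \ref{Inv} and $W\ge F/2-1$, we also have $\mu(F\ge r)\le e^{-\beta r/4}$ for $r\ge C_2$.
Integrating $\mu(F\ge r)$ over $[0,C_2\delta]$, $[C_2\delta,C_2]$ and $[C_2,\infty)$ gives (\ref{mean}), and also $\pi(F)\le C\delta$.

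\medskip\noindent{\bf\underline{Step 2}} Proof of (ii).

\medskip\noindent
The convergence is Lemma \ref{TV}.
By Lemma \ref{Inv}, the variables $F(x_k)$ are uniformly integrable, so $\E[F(x_k)]\to\pi(F)\le C\delta$.
The upper bound on $\pi$ in (\ref{gibbs}) follows from Step 1, since $F\ge F(x)-M\delta$ on the ball.

For the lower bound, Jensen's inequality and (\ref{PG}) give $\beta(PW-W)\le\eta\{-1+(C_1+1)\one_R\}$.
Integrating against $\mu_\infty$ gives $\mu_\infty(R)\ge1/(C_1+1)$, and so $\max_ib_i\ge c/N$.
By (\ref{flat}),
\begin{align}\label{lower}
\mu_\infty(R_i)\ge e^{-\beta(F_i+C\delta)},\qquad1\le i\le N .
\end{align}
Let $|x|\le M$.
The ascent to $x$ in Theorem \ref{Uphill} starts in some $R_i$ and has action at most $F(x)-F_i$.
By Lemmas \ref{Move} and \ref{Track}, there is $k$ such that
\[
\Pb_y(|x_k-x|\le C\gamma)\ge e^{-\beta(F(x)-F_i+C\gamma)}\qquad\text{for all }y\in R_i .
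\]
Since $C\gamma\le\delta$, invariance and (\ref{lower}) complete the proof of (\ref{gibbs}).

\medskip\noindent{\bf\underline{Step 3}} Proof of (iii).

\medskip\noindent
We may assume that $E_*$ exceeds a large multiple of $\delta$, since otherwise there is nothing to prove.
Choose $x$ with $h_*:=h(\{x\},\argmin F)\ge F(x)+E_*-\gamma$.
Replace $x$ by a minimizer of $F$ on its component of $\{F<h_*\}$.
This does not change $h_*$, and now $x$ belongs to a piece $\K_i$.

Suppose that $Y_0\in R_i$ and that some $x_k$ with $k\le K$ is within $\delta$ of $\argmin F$.
By (\ref{segment}) and (\ref{WH}), $\max_{k\le K}W(Y_k)\ge r:=h_*-C\delta$.
Cover $[0,K]$ by at most $1+K\eta$ blocks of $\lceil1/\eta\rceil$ steps.
On each block, apply the maximal inequality to the supermartingale $e^{-C_1\eta k}G(Y_k)$, conditionally on the first state of the block.
By stationarity and (\ref{sr}),
\[
\Pb_{\mu_\infty}\Big(\max_{k\le K}W(Y_k)\ge r\Big)\le(1+K\eta)\,\mu_\infty\big(\min\{1,Ce^{-\beta r}G\}\big)\le(1+K\eta)\,e^{-\beta(h_*-C\delta)} .
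\]
Divide by $\mu_\infty(R_i)$ and use (\ref{lower}) together with $h_*-F_i\ge E_*-\gamma$.
The claimed bound then holds on average over initial states in $R_i$, and hence for one of them.
All states in $R_i$ are admissible. \qed

\subsection{Proof of Corollary \ref{Cor}}

(i) Let $w^*$ minimize $L$, and put $\Delta=L-L_n-(L-L_n)(0)$.
This process is centered and $2M$-Lipschitz.
By Hoeffding's inequality, its increments are sub-Gaussian with parameter $M|x-x'|/\sqrt n$.
Dudley's entropy bound gives $\E[\sup_{|x|\le M}\Delta(x)]\le Cn^{-1/2}$.
Since $|x|-M\le M(L_n(x)-\min L_n)$, every $x$ satisfies
\[
L(x)-L(w^*)\le(1+2M^2)\big(L_n(x)-\min L_n\big)+\sup_{|x'|\le M}\Delta(x')-\Delta(w^*).
\]
Take $x=\hat x_K$, and apply (\ref{mean}) conditionally on the data, with $E_*\le2M^2$.

(ii) Let $W_0$ be the function $W$ with $\gamma_0$ in place of $\gamma$.
Remark \ref{RemFixed} and Jensen's inequality give $PW_0-W_0\le\eta(C_1/\beta-\gamma_0D)$.
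Integrating against $\mu_\infty$ gives $\pi(|\nabla F|^2)\le C/\beta$.
By Step 1 of the previous proof, $\pi(F\ge r)\le e^{-\beta r/4}$ for $r\ge r_0$.
Hence
\[
\pi(F)\le C\kappa/\beta+(r_0+4/\beta)e^{-\beta r_0/4}\le C(1+\kappa)/\beta .
\]
\qed

\end{document}
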